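# Optimal Transparency When a Lobbyist Provides the Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** What should the public be told about a reputation-concerned politician whose information comes from a biased lobbyist? Li (2025) compares several disclosure rules in a binary model. He finds that reputation concerns raise information provision when the lobbyist's preference is public, but may lower it otherwise. I solve his model for the best of all rules that depend on the preference, the recommendation, the action, and the state. I assume that a recommendation is never evidence against the action it names, and I evaluate each rule at its best equilibrium. Optimal welfare is found explicitly for all parameters. When reputation concerns are weak, an optimal rule ignores the preference and strictly outperforms every rule that discloses it. When they are stronger, disclosure is optimal. Beyond a finite level of concern, welfare can be brought arbitrarily close to its full-information level.

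> *"Sunlight is said to be the best of disinfectants."*
>
> – Louis Brandeis, 1914

## 1 Introduction

Politicians are judged on their records, and the public sees only part of a record. Audits, minutes, and lobby registers determine which part. These institutions shape how a politician responds to evidence. They therefore also shape the evidence that a lobbyist must bring to persuade her.

Li (2025) models this interaction. A lobbyist (he) designs an experiment, and a politician (she) chooses between two actions. She cares about being correct and about being thought able. Li's main result is that her reputation concern raises information provision if the lobbyist's preference is public and may lower it otherwise. Among the four designs that show or hide the preference and the decision consequence, he finds it best to show the preference and hide the consequence.

Each of these designs reveals a variable always or never. This article allows any rule, possibly random, that turns the preference, the recommendation, the action, and the state into a public message. I ask how much welfare reputation concerns can deliver, and whether the lobbyist's preference must be disclosed to obtain it.

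Theorem 1 answers both questions for all parameters of Li's model. It assumes that recommendations are literal, meaning that a recommendation is never evidence against the action it names. The welfare bound holds in every equilibrium, and attaining it means attaining it in some equilibrium. Let $\theta$ be the intensity of the reputation concern and $\tau$ the prior probability of high ability. The results are as follows.

1. Reputation concerns can raise information provision without any disclosure of the preference, whatever its distribution.
2. For $\theta<1/(1-\tau)$, optimal welfare is the largest of three explicit values. Below a first threshold of $\theta$, an optimal design ignores the preference, and every design that discloses it is strictly worse. Above a second threshold, disclosure is optimal, and ignoring the preference is not. Between them, the preference must be used but not fully disclosed. The thresholds coincide if $\tau\ge1/3$.
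3. For $\theta\ge1/(1-\tau)$, welfare can be brought arbitrarily close to its full-information level.

Two forces drive these results. The first is one-sided auditing. Suppose that the consequence is published when the politician concedes to the lobbyist, but not when she overrides him. Only able politicians override in equilibrium, so an override earns the highest reputation. A less able politician could claim that reputation without risk of exposure. The lobbyist needs strong evidence to stop her.

The second force is pooling across lobbyists. A lobbyist whose preferred action is favored by the prior may get his way without evidence. The resulting mistakes can be reported together with correct concessions to the opposite lobbyist. Conceding then earns less reputation, and the opposite lobbyist must provide more information. Disclosing the preference rules out this pooling.

I review related work next. Section 2 sets up the model, and Section 3 constructs three designs. Section 4 proves that no design does better. Section 5 treats designs that cannot use the recommendation. Section 6 discusses the assumptions, and Section 7 concludes. Appendix A contains the proofs.

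**Literature Review.** The model comes from Li (2025), as does the idea that a reputational incentive to resist a lobbyist extracts information from him. He also observes that publishing the recommendation and hiding the consequence each strengthen this incentive. The persuasion problem for fixed reputations is that of Kamenica and Gentzkow (2011). My contribution is the bound over all designs and the designs that attain it.

Prat (2005) and Fox and Van Weelden (2012) compare transparency regimes for an expert with exogenous information. The idea that the exposure of a mistake can depend on the decision appears in Levy (2005). Minaudier (2022) shows that keeping a policymaker's own information confidential can extract evidence from a lobbyist. Zerbini (2026) studies how lobbying transparency affects accountability.

Hörner and Lambert (2021) and Saeedi and Shourideh (2020) design ratings to motivate effort. The pooling used here follows the logic of Rayo and Segal (2010). Doval and Smolin (2024) characterize the expected reputations that information policies can give to a fixed population. Here the distribution of records is endogenous, and the design must also reward records that never occur in equilibrium.

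## 2 Baseline Model

The state is $\omega\in\{A,B\}$, with $\mathbf P(\omega=A)=\mu_0\in(0,1/2)$. Action $a$ is correct in $A$, and action $b$ is correct in $B$. The lobbyist's type $t$ is A with probability $\alpha\in(0,1)$ and B otherwise. Lobbyist A maximizes the probability of $a$, and lobbyist B that of $b$. The politician privately knows her ability, which is high with probability $\tau\in(0,1)$. The state, the type, and the ability are independent.

The lobbyist commits to an experiment $\sigma$ that maps the state into a recommendation $s\in\{\tilde a,\tilde b\}$. Recommendations are *literal*:
$$\sigma(\tilde a|A)\ge\sigma(\tilde a|B).$$
Li uses the same ordering. It is a normalization when recommendations stay private and an assumption otherwise. The politician observes $t$, $\sigma$, and $s$, and a high-ability politician also observes $\omega$. She then chooses an action $x$.

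A *design* is a commonly known rule that maps each *record* $(t,s,x,\omega)$ to a distribution over a finite set of messages. The public sees only the message and forms a belief $r$ that ability is high. The politician receives $\mathbf 1_{\{x\text{ is correct}\}}+\theta r$, where $\theta>0$.

A design is *open* if no message can follow both types of lobbyist. It is *blind* if it does not depend on $t$. Li's designs with a transparent preference are open, and those with a nontransparent preference are blind.

As in Li, an equilibrium is a perfect Bayesian equilibrium in which each lobbyist chooses one experiment and the high-ability politician is correct after every experiment. The low-ability politician may randomize. Beliefs after zero-probability messages are unrestricted, except in Section 5.

Let $D_t$ be the probability that the lobbyist is $t$ and the action is incorrect, given low ability. Welfare, the probability of a correct action, is $1-(1-\tau)D$, where $D=D_A+D_B$ is the *loss*. A design is *optimal* if one of its equilibria has the lowest loss among all equilibria of all designs.

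Throughout,
$$k=1/\theta,\qquad \lambda=1-\tau,\qquad L=(1-\mu_0)/\mu_0>1.$$
For a given lobbyist, label by 1 the state, action, and recommendation that favor him, and label the others by 0. The politician *concedes* if $x=1$ and *refuses* if $x=0$. Let $P_t$ and $Q_t$ be the joint probabilities of lobbyist $t$ with states 1 and 0:
$$P_A=\alpha\mu_0,\quad Q_A=\alpha(1-\mu_0),\quad P_B=(1-\alpha)(1-\mu_0),\quad Q_B=(1-\alpha)\mu_0.$$
I omit the index $t$ when one lobbyist is under discussion.

## 3 Basic Results

Let $R(s,x,\omega)$ be the expected reputation after a record. The public does not see the experiment, so $R$ is unchanged when the lobbyist deviates. After recommendation $s$, the gains from being correct in states 1 and 0, divided by $\theta$, are
$$g_s=k+R(s,1,1)-R(s,0,1),\qquad \ell_s=k+R(s,0,0)-R(s,1,0).\tag{1}$$
The high-ability politician is willing to be correct exactly when these gains are nonnegative.

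The *standard experiment with error* $y\in[0,Q]$ recommends 1 always in state 1 and with probability $y/Q$ in state 0. If the low-ability politician obeys it, then $D_t=y$. A smaller error makes the experiment Blackwell more informative.

**Lemma 1.** *Fix reputations such that all gains are nonnegative, $\ell_1>0$, and $Pg_0\le Q\ell_0$. It is optimal for the low-ability politician to refuse after recommendation 0 and to concede after recommendation 1 whenever she weakly prefers to. Against this strategy, the standard experiment with error $\min\{Q,Pg_1/\ell_1\}$ is optimal.*

The designer therefore wants a small $g_1$ and a large $\ell_1$. The condition $Pg_0\le Q\ell_0$ stops the lobbyist from winning a concession by always recommending against his own interest.

Consider first the following blind design, with four messages.

| Recommendation | Action | State $A$ | State $B$ |
|---|---|---|---|
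| $\tilde a$ | $a$ | mixed | low |
| $\tilde a$ | $b$ | high | high |
| $\tilde b$ | $a$ | good | mixed |
| $\tilde b$ | $b$ | mixed | good |

It pools correct concessions to lobbyist A with mistaken concessions to lobbyist B. If B's error is $y$, this pool has reputation $\phi(y)$, and Lemma 1 gives A the error $f(y)$, where
$$\phi(y)=\frac{\tau P_A}{P_A+\lambda y},\qquad f(y)=P_A\,\frac{(k-1+\phi(y))^+}{k+1}.\tag{2}$$
Write $\phi_0=\phi(Q_B)=\alpha\tau/[\alpha+\lambda(1-\alpha)]$, which is less than $\tau$.

**Proposition 1.** *For all parameters, some blind design has an equilibrium in which lobbyist B provides no information, $D_B=Q_B$, and lobbyist A uses the standard experiment with error $D_A=f(Q_B)$. The posterior of $A$ after $\tilde a$ is*
$$\mu_{\tilde a}=\min\left\{1,\frac{1+\theta}{2+\theta\phi_0}\right\}.$$
*For $\theta<1/(1-\phi_0)$, the design is the one in the table.*

Information provision and welfare thus rise strictly with $\theta$ until lobbyist A reveals the state. This holds for every $\alpha$, including the values for which Li's Proposition 3 makes reputation concerns harmful. In his baseline design, by comparison, the posterior stays below $1/(1+\tau)$ for every $\theta$.

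Next, consider the following open design, which has separate messages for each lobbyist.

| Recommendation | Action | State 1 | State 0 |
|---|---|---|---|
| 1 | 1 | $\mathsf C_t$ | $\mathsf W_t$ |
| 1 | 0 | $\mathsf O_t$ | $\mathsf O_t$ |
| 0 | 1 | $\mathsf W_t$ | $\mathsf W_t$ |
| 0 | 0 | $\mathsf O_t$ with probability $\min\{k,1\}$, else $\mathsf W_t$ | $\mathsf N_t$ |

Under obedience, the reputations of $\mathsf C_t,\mathsf W_t,\mathsf O_t,\mathsf N_t$ are $\tau,0,1,\tau$. For $k>\lambda$, Lemma 1 suggests the error $\beta P_t$, where
$$\beta=\frac{k-\lambda}{k+1}.$$

One difficulty remains. Lobbyist B, whom the prior favors, may profit from always recommending against himself. To prevent this, a correct refusal after recommendation 0 must earn a reputation of at least $\nu=L(k-1)-k$. If $\nu>\tau$, the difference must be paid for by diluting the reputation of overrides. Define
$$\delta=\frac{(\nu-\tau)^+}{\tau},\qquad \Lambda(y)=(k+1)y-(k-\lambda)P_B-\delta(Q_B-y).\tag{3}$$
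Here $\Lambda(y)$ is the slack in B's obedience constraint at error $y$, net of that payment. Note that $\delta>0$ implies $k>1$.

For $k>\lambda$, define $y_1,y_2>0$ by
$$\Lambda(y_1)=0,\qquad \Lambda(y_2)=y_2\,\phi(y_2).\tag{4}$$
The first equation is linear, and the second reduces to a quadratic. The function $y\phi(y)$ has slope at most $\tau$, so the roots are unique and $y_1<y_2$.

**Proposition 2.** *Suppose $\theta<1/(1-\tau)$.*

*(i) If $y_1<Q_B$, some open design has an equilibrium with standard experiments and $(D_A,D_B)=(\beta P_A,\,y_1)$.*

*(ii) If $\delta>0$ and $y_2<Q_B$, some design has an equilibrium with standard experiments and $(D_A,D_B)=(f(y_2),\,y_2)$.*

I call the design in part (ii) *confidential*. It uses the preference to discipline both lobbyists, but it still pools B's mistakes with correct concessions to A. In all three constructions, every message has positive probability, so no off-path beliefs are needed.

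## 4 Optimal Transparency

The three constructions suggest the losses
$$D^{\rm bl}=Q_B+f(Q_B),\qquad D^{\rm op}=\beta P_A+y_1,\qquad D^{\rm co}=y_2+f(y_2).$$
The main result says that no design improves on the smallest of them.

**Theorem 1.** *Suppose $\theta<1/(1-\tau)$. The lowest loss among all equilibria of all designs is*
$$D^*=\min\{D^{\rm bl},D^{\rm op},D^{\rm co}\}>0,$$
*and it is attained by a design from Proposition 1 or 2. There are thresholds $0<\theta_1\le\theta_2<1/(1-\tau)$, depending on $(\alpha,\mu_0,\tau)$, such that:*

*(i) Some blind design is optimal if and only if $\theta\le\theta_1$.*

*(ii) Some open design is optimal if and only if $\theta\ge\theta_2$.*

*(iii) The confidential design is optimal if $\theta_1<\theta<\theta_2$. This interval is empty if $\tau\ge1/3$.*

*Moreover, the infimum of the loss is nonincreasing on $\theta\in(0,\infty)$, and it equals zero for $\theta\ge1/(1-\tau)$.*

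The theorem changes the case for a public lobby register. Li's Proposition 2 shows that disclosing the preference helps when the rest of his design is held fixed. Once the rest is optimized, disclosure is strictly harmful for $\theta<\theta_2$. The next result identifies its cost.

**Corollary 1.** *Suppose $\theta<1/(1-\tau)$. Every equilibrium of every open design has $D_A\ge\beta P_A$. This bound strictly exceeds the error $f(Q_B)$ of Proposition 1.*

For an example, let $\mu_0=1/3$ and $\alpha=\tau=1/2$. Then $\theta_1=\theta_2=6/11$. At $\theta=1$, the optimal loss is $1/8$, whereas the best of Li's four designs gives about $0.24$. The middle regime also occurs: $\mu_0=1/3$, $\tau=1/10$, and $\theta=2/5$ belong to it for every $\alpha$.

The proof of the bound rests on an accounting argument. A correct action can earn less than $\tau$ only if it shares a message with mistakes. Hence lowering the reward for correct concessions raises the reward for mistakes somewhere. I measure this exchange by testing Bayes' rule against suitable functions of the realized reputation. Combining the result with each lobbyist's best response bounds the loss without any restriction on the messages.

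## 5 Nontransparency of the Lobbyist's Recommendation

Recommendations may be hard to record. This section considers designs that do not depend on $s$, which use only the observables of Li's main analysis. Extending his convention for off-path mistakes, I give reputation zero to zero-probability messages.

Define
$$h_t(y)=\frac{\tau Q_t}{Q_t-\lambda y},\qquad \Gamma_t(y)=y\,[k+h_t(y)]-P_t\,[k+\tau-h_t(y)].$$
The function $\Gamma_t$ is strictly increasing on $[0,Q_t]$ and negative at zero. Let $y_t^\circ$ be its root in this interval, or $Q_t$ if there is none.

**Proposition 3.** *Consider designs that do not depend on the recommendation, with reputation zero after zero-probability messages.*

*(i) Every equilibrium of an open design has $D_t\ge y_t^\circ$ for both lobbyists. Both bounds are attained by disclosing the preference and the action, and disclosing the state only after a concession. Any lobbyist who provides information under Li's hidden-consequence design provides strictly more under this one.*

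*(ii) Consider the blind design that discloses the state, and discloses the action only in state $B$. For every $\alpha$, it has an equilibrium in which $D_B=Q_B$ and lobbyist A uses a standard experiment whose error decreases strictly to zero as $\theta$ grows.*

Part (i) shows that Li's preferred design can be improved with no additional observables. Part (ii) shows that reputation concerns can help even when neither the preference nor the recommendation is recorded. I do not solve for the overall optimum in this restricted class.

## 6 Discussion

**Literal Recommendations.** Suppose that lobbyists may reverse the meaning of their recommendations. Then $D^*$ remains a lower bound on the loss. Given an equilibrium, swap the two labels, in the strategies and in the design, for any lobbyist who reverses them. The result is an equilibrium of the baseline model with the same loss.

The bound is still attained if $1\le\theta<1/(1-\tau)$. In that range $D^*=\min\{D^{\rm bl},D^{\rm op}\}$, by (17) below. The open design has $g_0=0$, so refusing after recommendation 0 is optimal at every posterior, and Lemma 1 applies unchanged.

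The blind design needs a change on three zero-probability records of lobbyist A. After $\tilde b$, send action $a$ to the message with the lowest reputation. Send action $b$ in state $A$ to a lottery between that message and "high" whose mean is higher by $k$. This is feasible in both cases of the proof of Proposition 1, and it gives $g_0=0$. The design is then no longer blind. For $\theta<1$, I claim only the lower bound when recommendations need not be literal.

**Equilibrium Selection.** I do not claim that the optimal designs have unique equilibria. Under the blind design, for instance, lobbyist B is indifferent among all experiments that secure his preferred action, and his choice affects reputations. The lower bounds on the loss do not depend on selection.

## 7 Conclusion

This article finds optimal welfare in Li's model over all disclosure rules based on the preference, the recommendation, the action, and the state, assuming literal recommendations and the best equilibrium. The optimal designs discipline a lobbyist by auditing concessions to him and leaving overrides unaudited.

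Whether the lobbyist's preference should be public depends on the strength of the reputation concern. With a weak concern, it is best to give up on one lobbyist and use the resulting mistakes to discipline the other. With a strong concern, both can be disciplined, and a public register costs nothing.

## A Proofs

For a given lobbyist and experiment, let $p_s=P\sigma(s|1)$ and $q_s=Q\sigma(s|0)$. After $s$, conceding is optimal for the low-ability politician if and only if $p_sg_s\ge q_s\ell_s$. Literal recommendations satisfy $p_0/P\le q_0/Q$, with strict inequality if the experiment is informative.

### A.1 Proof of Lemma 1

We have $p_0g_0\le(q_0/Q)Pg_0\le q_0\ell_0$, so refusing after recommendation 0 is optimal. The lobbyist then obtains concessions of mass $p_1+q_1$ if $q_1\le p_1g_1/\ell_1$, and none otherwise. This mass is maximized at $p_1=P$ and $q_1=\min\{Q,Pg_1/\ell_1\}$. ∎

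### A.2 Proof of Proposition 1

Let B always send $\tilde b$, and let A use the standard experiment with error $f(Q_B)$. Let the low-ability politician take $b$ after $\tilde b$, and take $a$ after $\tilde a$ whenever she weakly prefers to. Lobbyist B then gets his highest possible payoff.

Suppose $k>1-\phi_0$, and use the table. The messages "high," "low," and "mixed" have reputations $1$, $0$, and $\phi_0$. The message "good" has some reputation $\bar r\ge\tau$. After $\tilde b$, the gain is $G=k+\bar r-\phi_0>k$ in both states. After $\tilde a$, the gains are $k-1+\phi_0>0$ in state $A$ and $k+1$ in state $B$. Lemma 1 applies to A and gives the error $f(Q_B)$. The design is blind, so the politician's strategy is also optimal against B.

Suppose $k\le1-\phi_0$, so that $f(Q_B)=0$. Modify the table in three places:

- Send $(\tilde b,a,A)$ to "high" with probability $\varepsilon=\min\{1,(L-1)k\}$, and to "good" otherwise.
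- Send $(\tilde a,a,B)$ to "mixed."
- Send $(\tilde a,b,A)$ to "high" with probability $k/(1-\phi_0)$, and to "mixed" otherwise.

The three remaining messages have positive probability and reputations $1$, $\phi_0$, and $\bar r\ge\tau$. After $\tilde b$, the gain is $G=k+\bar r-\phi_0$ in state $B$. In state $A$ it lies between $G$ and $G+\varepsilon\le LG$. After $\tilde a$, the gains are $0$ in state $A$ and $k+1-\phi_0$ in state $B$. Lemma 1 now gives the error zero.

In both cases, $\mu_{\tilde a}=P_A/(P_A+f(Q_B))$, which is the stated formula. ∎

### A.3 Proof of Proposition 2

For lobbyist A, the open table gives
$$g_1=k-\lambda,\qquad \ell_1=k+1,\qquad g_0=(k-1)^+,\qquad \ell_0=k+\tau.$$
Lemma 1 yields the error $\beta P_A$. If $\delta=0$, the same argument applies to B, because $L(k-1)^+\le k+\tau$ and $y_1=\beta P_B$.

Suppose $\delta>0$. Let $y<Q_B$ be the target error for B, equal to $y_1$ in part (i) and $y_2$ in part (ii). Put
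$$h=\frac{\tau Q_B}{Q_B-\lambda y},\qquad \eta=\frac{\nu-\tau}{h-\tau},\qquad R_1=1-\eta(1-h).$$
The identity $(Q_B-y)(h-\tau)=\tau y(1-h)$ gives $y(1-R_1)=\delta(Q_B-y)$. Hence
$$y(k+R_1)=\Lambda(y)+(k-\lambda)P_B.\tag{5}$$
Since $\Lambda(y)\ge0$ and $y<Q_B$, it follows that $R_1>L(k-\lambda)-k>\nu$. Also $R_1-\nu=(1-\eta)\lambda$. Therefore $0<\eta<1$.

With probability $\eta$, replace the message after each of B's records $(s,0,0)$ by a new message. This message has reputation $h$, and the other messages keep their reputations. Thus $R(1,0,0)=R_1$ and $R(0,0,0)=\nu$. In particular, $\ell_0=k+\nu=Lg_0$, as Lemma 1 requires.

For part (i), equation (5) reads $y_1\ell_1=P_Bg_1$, so B chooses the error $y_1$.

For part (ii), send B's record $(1,1,0)$ to $\mathsf C_A$, and replace the other uses of $\mathsf W_B$ by $\mathsf W_A$. Message $\mathsf C_A$ now has reputation $\phi(y_2)$. For B, $\ell_1=k+R_1-\phi(y_2)$, so (4) and (5) give $y_2\ell_1=P_Bg_1$. For A, $g_1=k-1+\phi(y_2)>0$ and $\ell_1=k+1$, so he chooses the error $f(y_2)$. ∎

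### A.4 Proofs of Theorem 1 and Corollary 1

Fix a design and an equilibrium. All gains in (1) are nonnegative, because some experiment makes every pair $(s,\omega)$ possible. Steps 3–7 assume $k>\lambda$.

**STEP 1: Equilibrium behavior.**

Fix a lobbyist. Let $c_s$ be the low-ability politician's probability of conceding after $s$ on the equilibrium path. The masses of mistaken concessions and mistaken refusals are
$$Y=\sum_sc_sq_s,\qquad F=\sum_s(1-c_s)p_s.$$
Thus $D_t=Y+F$, and the lobbyist maximizes $P+Y-F$.

Suppose $g_1>0$. A standard experiment with error below $Pg_1/\ell_1$ makes conceding after recommendation 1 strictly optimal. Hence
$$Y-F\ge\min\{Q,Pg_1/\ell_1\},\tag{6}$$
where the minimum is $Q$ if $\ell_1=0$.

Suppose also that $Pg_1<Q\ell_1$ and that she never concedes after recommendation 0. Then $c_1>0$, so $Y\le q_1\le Pg_1/\ell_1$. Together with (6), this shows that
$$\text{the experiment is standard and obeyed, with }D_t=Pg_1/\ell_1.\tag{7}$$

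Call the lobbyist *idle* if the low-ability politician's action is independent of the state when she faces him. Call him *active* otherwise. An idle lobbyist has $D_t\ge\min\{P,Q\}$. So $D_A\ge P_A$ if A is idle, and $D_B\ge Q_B$ if B is idle.

An active lobbyist uses an informative experiment and does not always obtain a concession. Always sending $s$ must not secure one, and (6) holds whenever $g_1>0$. Therefore
$$Pg_s\le Q\ell_s\quad(s=0,1),\qquad Pg_1\le Y\ell_1,\tag{8}$$
and $Pg_1<Q\ell_1$ if $g_1>0$.

If $c_0>0$, then $p_0g_0\ge q_0\ell_0\ge(q_0/Q)Pg_0$. Since $p_0/P<q_0/Q$, this forces $g_0=\ell_0=0$. So an active lobbyist has either $c_0=0$ or $g_0=\ell_0=0$. If $k>1$, all gains are positive, so $c_0=0$ and (7) applies.

**STEP 2: A consequence of Bayes' rule.**

Let $H$ be the indicator of high ability and $\mathbf 1_t$ the indicator of lobbyist $t$. For a bounded function $\psi$, set
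$$T_t(\psi)=\mathbf E[\mathbf 1_t\,\psi(r)(r-H)].$$
Bayes' rule gives $T_A(\psi)+T_B(\psi)=0$. Under an open design, each term is zero.

For $v\in(0,\tau]$, let $\psi_v(r)=(v-r)/(\tau-r)$ if $r<v$, and let $\psi_v(r)=0$ otherwise. Then $0\le\psi_v\le1$ and $\psi_v(r)(\tau-r)=(v-r)^+$.

Write $\mathbf E_{sx\omega}$ for the expectation over messages after a record. Fix $(s,\omega)$, and let $e$ be the probability that the low-ability politician errs there. The correct action contributes
$$\psi_v(r)\,[\tau(r-1)+\lambda(1-e)r]\le-(v-r)^+,$$
and the incorrect action contributes $\lambda e\,r\psi_v(r)$. Summing over $(s,\omega)$,
$$\begin{aligned}T_t(\psi_v)\le{}&\sum_sp_s\Big\{\lambda(1-c_s)\mathbf E_{s01}[r\psi_v]-\mathbf E_{s11}(v-r)^+\Big\}\\&+\sum_sq_s\Big\{\lambda c_s\mathbf E_{s10}[r\psi_v]-\mathbf E_{s00}(v-r)^+\Big\}.\end{aligned}\tag{9}$$
In particular,
$$T_t(\psi_v)\le\lambda D_t\sup_r r\psi_v(r)\le\lambda\tau D_t.\tag{10}$$

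I claim that if $k\ge1-v$, then
$$(k+1)D_t\ge(k-1+v)P_t+T_t(\psi_v)\tag{11}$$
for every active lobbyist, and that the inequality holds strictly for an idle lobbyist A. The idle case follows from (10) and $D_A\ge P_A$.

For an active lobbyist, use $v-(v-r)^+\le r$ in (9). The right side of (11) is then at most
$$\sum_sp_s[k-1+R(s,1,1)]+F+YR(1,1,0)+Z,$$
where
$$Z=q_0\big\{\lambda c_0\mathbf E_{010}[r\psi_v]-\mathbf E_{000}(v-r)^+\big\}.$$
By (8), the $s=1$ term of the sum is at most $Pg_1\le Y\ell_1\le Y[k+1-R(1,1,0)]$. It remains to show that the $s=0$ term plus $Z$ is at most $kF$.

- If $c_0=0$, then $Z\le0$, and the $s=0$ term is at most $kp_0\le kF$.
- If $g_0=\ell_0=0$, the $s=0$ term is at most $p_0g_0=0$. Also $R(0,0,0)=R(0,1,0)-k$. Since $r+\lambda r\psi_v(r)\le\max\{1,\tau+\lambda\tau\}=1$,
$$Z\le q_0\big\{\mathbf E_{010}[\lambda r\psi_v+r]-k-v\big\}\le q_0(1-k-v)\le0.$$

This proves (11).

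**STEP 3: Every equilibrium satisfies $D_A\ge f(D_B)$, strictly if A is idle.**

The idle case follows from $f<P_A$. In general, write $\phi=\phi(D_B)$. There is nothing to prove unless $k-1+\phi>0$. Take $v=2\phi-\phi^2/\tau$, which lies in $[\phi,\tau]$. The identity
$$\frac{\phi^2}{\tau}(\tau-r)-r(v-r)=(r-\phi)^2$$
shows that $r\psi_v(r)\le\phi^2/\tau$. By (10), $T_A(\psi_v)=-T_B(\psi_v)\ge-\lambda D_B\phi^2/\tau$. Now (11) gives
$$(k+1)D_A\ge(k-1+2\phi)P_A-(P_A+\lambda D_B)\frac{\phi^2}{\tau}=(k-1+\phi)P_A.$$

**STEP 4: Joint bounds when B is active.**

Put
$$T_t^-=T_t(\mathbf 1_{r<\tau}),\qquad T_t^+=T_t(\mathbf 1_{r\ge\tau}),\qquad \Sigma=(k+1)D_A-(k-\lambda)P_A.$$
Because $\psi_\tau=\mathbf 1_{r<\tau}$, inequality (11) gives
$$\Sigma\ge T_A^-,\qquad\text{and}\qquad\Lambda(D_B)\ge T_B^-\ \text{ if }\delta=0.\tag{12}$$
So $\Sigma+\Lambda(D_B)\ge0$ if $\delta=0$.

Now suppose $\delta>0$. Then $k>1$, and (7) holds for each active lobbyist. For such a lobbyist, let $w_t=D_t\mathbf E_{110}[r\mathbf 1_{r<\tau}]$. Inequality (9) gives
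$$T_t^-\le\lambda w_t-P\,\mathbf E_{111}(\tau-r)^+.\tag{13}$$
The records that occur are $(1,1,1)$, $(1,1,0)$, $(1,0,0)$, and $(0,0,0)$. Their probabilities are $P$, $\lambda D_t$, $\tau D_t$, and $Q-D_t$. The probabilities of high ability given these records are $\tau$, $0$, $1$, and $\tau$. The first two contribute nonnegatively to $T_t^+$, so
$$T_t^+\ge-\tau D_t[1-R(1,0,0)]+(Q-D_t)\big(R(0,0,0)-\tau\big)^+.\tag{14}$$
For B, (8) gives $k+R(0,0,0)\ge Lg_0\ge L(k-1)$. Hence the last factor in (14) is at least $\tau\delta$.

Next, $Pg_1=D_t\ell_1$ and $R(1,0,1)\le1$ imply
$$(k+1)D_t-(k-\lambda)P\ge D_t[1-R(1,0,0)]+D_tR(1,1,0)+P[R(1,1,1)-\tau].$$
Bound the three terms on the right by (14), by $w_t$, and by (13), respectively. This yields
$$\Lambda(D_B)\ge T_B^--T_B^+/\tau+\tau w_B,\qquad \Sigma\ge T_A^--T_A^+/\tau,\tag{15}$$
where the second inequality is so far proved for an active A.

If A is idle, the second inequality holds strictly. Indeed, at a pair $(s,\omega)$ with error probability $e$, we have $\tau(1-r)-\lambda(1-e)r\le\tau\lambda e$ for $r\ge\tau$. Thus $-T_A^+\le\tau\lambda D_A$. With (10) and $D_A\ge P_A$,
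$$T_A^--T_A^+/\tau\le\lambda(1+\tau)D_A<(1+\lambda)D_A\le\Sigma.$$

Adding the inequalities in (15) gives $\Sigma+\Lambda(D_B)\ge\tau w_B$. By (12) and (13), $\Sigma\ge-T_B^-\ge-\lambda w_B$. Therefore
$$\Sigma+\Lambda(D_B)\ge0,\qquad \Sigma+\lambda\Lambda(D_B)=\lambda[\Sigma+\Lambda(D_B)]+\tau\Sigma\ge0.\tag{16}$$
If A is idle, both inequalities in (16) are strict, as is the inequality obtained for $\delta=0$.

**STEP 5: Every equilibrium satisfies $D\ge D^*$, strictly if A is idle.**

Let $\chi=(k+1)/(k+1+\delta)$. Then $(k+1)(y-y_1)=\chi\Lambda(y)$ for all $y$. Using (4) and the identity $P_A[\tau-\phi(y)]=\lambda y\phi(y)$, we obtain
$$(k+1)(D^{\rm co}-D^{\rm op})\ge(\chi-\lambda)\Lambda(y_2),\quad\text{with equality if }k\ge1.\tag{17}$$

The function $y+f(y)$ is strictly increasing, since $P_A|\phi'|\le\lambda\tau<1$. If $D_B\ge\min\{Q_B,y_2\}$, Step 3 therefore gives $D\ge\min\{D^{\rm bl},D^{\rm co}\}$.

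Otherwise B is active, and
$$(k+1)(D-D^{\rm op})=\Sigma+\chi\Lambda(D_B).$$
If $\delta=0$, then $\chi=1$, and this is nonnegative by Step 4. If $\delta>0$ and $\chi\ge\lambda$, it is a convex combination of the two expressions in (16), and so it is again nonnegative. If $\chi<\lambda$, then $k>1$, and (16) and (17) give
$$\Sigma+\chi\Lambda(D_B)\ge(\chi-\lambda)\Lambda(D_B)>(\chi-\lambda)\Lambda(y_2)=(k+1)(D^{\rm co}-D^{\rm op}).$$
In all cases $D\ge D^*$. The strict inequalities in Steps 3 and 4 give $D>D^*$ if A is idle. Finally, $D^*>0$ because $Q_B$, $y_1$, and $y_2$ are positive.

**STEP 6: Attainment and thresholds.**

Proposition 1 always attains $D^{\rm bl}$. If $D^{\rm op}=D^*$, then $y_1<Q_B$, because $\beta P_A>f(Q_B)$. So Proposition 2(i) applies. If $D^{\rm co}$ is strictly below the other two values, then $y_2<Q_B$, and (17) gives $\chi<\lambda$. So $\delta>0$, and Proposition 2(ii) applies. Thus $D^*$ is attained.

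Now let $k$ rise from $\lambda$. The quantity $\Lambda(Q_B)=(k+1)Q_B-(k-\lambda)P_B$ falls strictly from $(1+\lambda)Q_B$ to $-\infty$. The quantity $\chi$ equals 1 for $k\le1$, is nonincreasing, and falls strictly wherever it is below 1. Compare the three values in pairs.

- We have
$$(k+1)(D^{\rm bl}-D^{\rm op})=\chi\Lambda(Q_B)-P_A\min\{k-\lambda,\tau-\phi_0\}.$$
This starts positive, falls strictly while $\Lambda(Q_B)>0$, and is negative afterward. Let $k'$ be its zero.
- The difference $D^{\rm bl}-D^{\rm co}$ has the sign of $Q_B-y_2$, which is the sign of $\Lambda(Q_B)-Q_B\phi_0$. It changes once from positive to negative, at some $k''$.
- By (17), $D^{\rm co}-D^{\rm op}$ is positive for $k\le1$ and has the sign of $\chi-\lambda$ for $k>1$. Let $k'''\in(1,\infty]$ be the point at which it turns negative.

Set $\theta_1=1/\max\{k',k''\}$ and $\theta_2=1/\min\{k',k'''\}$. Then $0<\theta_1\le\theta_2<1/\lambda$. Moreover, $D^{\rm bl}=D^*$ exactly when $\theta\le\theta_1$, and $D^{\rm op}=D^*$ exactly when $\theta\ge\theta_2$.

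Strictly between the thresholds, $\Lambda(Q_B)>0$ and $\chi<\lambda$. The first inequality gives $\nu<1-L\tau<\lambda$. The second gives $\lambda\delta>\tau(k+1)>2\tau$. Together they imply $\lambda(\lambda-\tau)>2\tau^2$, that is, $\tau<1/3$.

**STEP 7: Open and blind designs.**

Under an open design, every $T_t$ vanishes. Inequality (11) with $v=\tau$ gives $D_A\ge\beta P_A>f(Q_B)$, which proves Corollary 1. If B is idle, then $D_B\ge Q_B$ and $D>D^{\rm bl}$. If B is active, (12) or (15) gives $\Lambda(D_B)\ge0$, so $D\ge D^{\rm op}$. Hence an open design can be optimal only if $D^{\rm op}=D^*$.

Under a blind design, suppose that both lobbyists are active. After $\tilde a$, A's gains $(g_1,\ell_1)$ equal B's gains $(\ell_0,g_0)$. Applying (8) to both lobbyists gives $P_Ag_1=Q_A\ell_1$ for A's gains. Since A is active, Step 1 forces $g_1=\ell_1=0$. The same argument with the lobbyists exchanged shows that the gains after $\tilde b$ are zero.

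Every mistake therefore raises expected reputation by $k$, so
$$\mathbf E[r\mid H=0]-\mathbf E[r\mid H=1]=kD.$$
But Bayes' rule gives $\mathbf E[r\mid H=1]=\mathbf E[r^2]/\tau\ge\tau=\mathbf E[r]$, so the left side is nonpositive. This contradicts $D\ge D^*>0$.

Hence some lobbyist is idle. If A is idle, then $D>D^*$ by Step 5. If B is idle, then $D\ge D^{\rm bl}$ by Step 3. So a blind design can be optimal only if $D^{\rm bl}=D^*$. With Step 6, this proves parts (i)–(iii).

**STEP 8: Stronger reputation concerns.**

Take an equilibrium of a design at intensity $\theta'<\theta$. At intensity $\theta$, use that design with probability $\theta'/\theta$, and send a fixed new message otherwise. The old messages keep their reputations, and all payoff differences are unchanged. So the same strategies form an equilibrium, and the infimum of the loss is nonincreasing.

As $\theta'\uparrow1/\lambda$, we have $\delta=0$ and $D^{\rm op}=\beta(P_A+P_B)\to0$. The infimum is therefore zero for $\theta\ge1/\lambda$. ∎

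### A.5 Proof of Proposition 3

**Part (i).** Fix a lobbyist. The gains $g,\ell$ and the reputations $R(x,\omega)$ do not depend on $s$.

First, $g>0$. Suppose instead that $g=0$. Then mistaken concessions can occur only if $\ell=0$, so every mistake raises expected reputation by $k$. The design is open, so the argument of Step 7 applies conditional on $t$ and gives $D_t=0$. Every message after this lobbyist then has reputation $\tau$ or $0$, and $R(1,1)=\tau$. This gives $g\ge k$, a contradiction.

If $Pg\ge Q\ell$, then (6) gives $D_t=Q\ge y_t^\circ$. Otherwise refusing is strictly optimal after recommendation 0, and (7) holds. The pairs $(x,\omega)$ that occur then carry probabilities $\tau$, $0$, and $h=h_t(D_t)$ of high ability. So no message after this lobbyist has reputation above $h$. Inequality (9), with $v=\tau$ and $T_t=0$, gives
$$PR(1,1)+D_tR(1,0)\ge\tau P.$$
Substituting these bounds into $Pg=D_t\ell$ yields $P(k+\tau-h)\le D_t(k+h)$. That is, $\Gamma_t(D_t)\ge0$, so $D_t\ge y_t^\circ$.

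Now take the stated design and the standard experiment with error $y=y_t^\circ$. A refusal earns $h_t(y)$, a correct concession earns $\tau$, and a mistaken concession earns $0$. So $g=k+\tau-h_t(y)$ and $\ell=k+h_t(y)$. If $y<Q$, then $Pg=y\ell$, and Lemma 1 applies. If $y=Q$, then $Pg\ge Q\ell$, and the lobbyist obtains a concession without providing information. In both cases the strategies form an equilibrium.

Under Li's hidden-consequence design, let $y\in(0,Q)$ be the equilibrium error. A refusal earns $h_t(y)$, and every concession earns $\tau P/(P+\lambda y)$. The indifference condition $Pg=y\ell$ then gives
$$\Gamma_t(y)=\frac{\tau P(P+y)}{P+\lambda y}-\tau P>0.$$
Hence $y>y_t^\circ$.

**Part (ii).** Let B always send $\tilde b$, and let A use the standard experiment with error $y$. In state $A$, both actions earn the same reputation. In state $B$, action $a$ earns $0$, and action $b$ earns
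$$h(y)=\frac{\tau(1-\mu_0)}{1-\mu_0-\lambda y}.$$
The gains are $k$ in state $A$ and $k+h(y)$ in state $B$. The low-ability politician therefore takes $b$ at the prior, and B gets his highest possible payoff. By Lemma 1, A is optimizing if
$$y\,[1+\theta h(y)]=P_A.$$
This equation has a unique root in $(0,P_A)$, and the root decreases strictly to zero as $\theta$ grows. ∎
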